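# Market Equilibrium without Convex Indirect Utility: A Factor of Two for Fisher Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Kapoor and Khandekar describe market equilibria by a program in the traders' indirect utility functions, and solve it by tâtonnement when these functions are convex in prices. We ask how much of this survives in a Fisher economy whose utilities are only continuous, nondecreasing and quasi-concave. In a *weak $(\theta,c)$-equilibrium*, each trader gets a bundle as good as any she could buy with a $\theta$ fraction of her income, and at most $c$ times the supply is used.

- Changing one constraint makes the program convex in every such economy. The new program contains all equilibria, and each of its solutions gives a weak $(\theta,1/(1-\theta))$-equilibrium for every $\theta<1$.
- This trade-off is the complexity threshold for equilibrium selection. Given a polytope that contains an equilibrium price, and utilities described by linear programs, one can find a weak $(\theta,c)$-equilibrium with prices in the polytope in polynomial time if $\theta+1/c<1$. The task is NP-hard if $\theta+1/c>1$.

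For unconstrained prices, we give a tâtonnement algorithm that finds a weak $(1,2+\epsilon)$-equilibrium with $n$ goods in $O(\epsilon^{-2}n\log n)$ iterations. Each iteration makes $O(1/\epsilon)$ demand queries per trader. The constant $2$ is optimal among methods that replace each trader separately by a monotone demand function. We do not prove it optimal among all algorithms.

## 1 Introduction

In a Fisher economy, $m$ traders with fixed incomes compete for $n$ divisible goods. An equilibrium is a price vector at which all traders can be given their favorite affordable bundles. Computing one is PPAD-hard even for separable piecewise-linear concave utilities [1, 22], so efficient algorithms usually restrict the utilities.

**Indirect utility functions.** Garg, Kapoor and Khandekar [10] (see also [7]) place the restriction on the *indirect* utility, the best utility attainable at given prices and income. When it is convex in prices, they obtain two results. First, the equilibria are the solutions of a convex program, so one can also search among them. Second, a tâtonnement process finds a *weak $(1+\epsilon)$-approximate equilibrium*: every trader gets a bundle as good as her demand, and at most $1+\epsilon$ times the supply is used.

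Under regularity conditions, convexity is equivalent to the bound $-x\cdot\partial^2u(x)x/(\partial u(x)\,x)\le2$ on the utility function $u$ [19]. The notion of weak equilibrium makes sense without this bound. We ask what becomes of the two results when the bound is dropped altogether.

**Other approaches.** Equilibria are also efficiently computable for homogeneous utilities [6] and, more generally, for monotone demand [2]. For general concave utilities, the best polynomial-time guarantee we know in the literature is due to Garg, Tao and Végh [8]. They clear the market and give each trader half of her optimal utility. Such a guarantee depends on how utility is measured. If $u$ is homogeneous of degree $\alpha$, half of the optimal utility costs only a $2^{-1/\alpha}$ fraction of the income.

On the negative side, clearing every good to within a small constant error is PPAD-hard when bundles must be exactly optimal [4, 21]. Giving each trader a $1-\delta$ fraction of her optimal utility is PPAD-hard for some $\delta>0$ under the PCP-for-PPAD conjecture [5], a proof of which has been announced [18]. Deciding whether an exact equilibrium with prescribed properties exists is NP-hard in Leontief exchange economies [3].

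**Random incomes.** Hildenbrand [13] showed that demand averaged over a nonincreasing income density is monotone. Random incomes have recently been used in assignment problems [17] and in voting [20]. For uniform incomes in assignment problems, Nguyen [16] proves a quantitative law of demand and characterizes the equilibrium allocation by a convex program. The idea that uniform incomes regularize demand belongs to this literature. We use it to obtain guarantees at the traders' actual, fixed incomes.

### 1.1 Our Contributions

All utilities in this paper are continuous, nondecreasing and quasi-concave.

**A convex formulation.** The program of [10] requires a trader's bundle $x$ to be as good as her demand. We require instead that, for every $\theta<1$, the bundle $x/(1-\theta)$ be as good as her demand at a $\theta$ fraction of her income. This constraint is jointly convex in prices and bundles (Theorem 2.4). The proof keeps the better part of a random bundle, as in filtering [15] and in the rounding of stable lotteries [14].

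**A threshold for equilibrium selection.** Suppose that prices must lie in a given polytope, which contains an equilibrium price.

- If $\theta+1/c<1$ and the utilities are described by linear programs, a weak $(\theta,c)$-equilibrium with such prices can be found in polynomial time (Theorem 2.5).
- If $\theta+1/c>1$, this is NP-hard. The hardness holds for separable piecewise-linear concave utilities, with a cap on the cost of one bundle as the only constraint (Theorem 3.1).

Thus halving incomes and slightly more than doubling the supply makes selection easy. With full incomes, no constant multiple of the supply suffices unless P = NP.

**Tâtonnement.** If prices are unconstrained, incomes need not be reduced. We modify the algorithm of [10] so that each trader reports her demand averaged over a range of incomes. This gives a weak $(2+\epsilon)$-approximate equilibrium in $O(\epsilon^{-2}n\log n)$ iterations, with $O(1/\epsilon)$ demand queries per trader in each (Theorem 4.1). We know of no constant factor in the literature for this class of utilities.

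For traders who always spend their incomes, a variant clears the market exactly and respects every budget. Each trader gets a bundle as good as any she could buy with a $1/(2+\epsilon)$ fraction of her income (Corollary 4.4). Its running time also depends on the smallest income share. For concave utilities with $u(0)=0$, this implies the utility guarantee of [8] up to $\epsilon$. It is also invariant under increasing transformations of utility.

**The constant two.** Our algorithm in effect replaces each trader by one with monotone demand. We show that such a replacement can require $2-6/\sqrt n$ times her income (Theorem 3.3). This lower bound applies to the method, not to all polynomial-time algorithms.

### 1.2 Organization

Section 2 gives the convex program and solves it. Section 3 proves the two lower bounds. Section 4 presents the tâtonnement algorithm, and Section 5 lists open questions.

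## 2 A Convex Formulation using Indirect Utility Functions

There are $n\ge2$ goods with supply $w\in\mathbb R^n_{++}$. Each trader $i=1,\dots,m$ has

- an income $\lambda_i>0$, and
- a continuous, nondecreasing, quasi-concave utility function $u_i:\mathbb R^n_+\to\mathbb R$.

Let $B=\sum_i\lambda_i$ and $\Pi=\{\pi\in\mathbb R^n_+\mid\pi\cdot w=B\}$. The indirect utility function is

$$\widetilde u_i(\pi,b)=\sup\{u_i(y)\mid y\in\mathbb R^n_+,\ \pi\cdot y\le b\}.$$

A maximizer is called a *demand* at $(\pi,b)$. One exists whenever all prices are positive. An *equilibrium* consists of $\pi\in\Pi$ and demands $x_i$ at $(\pi,\lambda_i)$ with $\sum_ix_i\le w$.

**Definition 2.1 (Weak equilibrium)** *Prices $\pi\in\Pi$ and bundles $x_i\in\mathbb R^n_+$ form a weak $(\theta,c)$-equilibrium if*

1. *$u_i(x_i)\ge\widetilde u_i(\pi,\theta\lambda_i)$ for each $i$, and*
2. *$\sum_ix_i\le cw$.*

For $\theta=1$ and $c\ge1$, this is the weak $c$-approximate equilibrium of [10]. Their definition also asks that $\pi\cdot\sum_ix_i\ge\pi\cdot w$, which we can arrange by handing out unsold goods.

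The following assumption, also made in [10], is used only where we say so.

**Assumption 2.2** *For $\pi\in\mathbb R^n_{++}$ and $b\ge0$, every demand at $(\pi,b)$ costs exactly $b$.*

Under this assumption, at positive prices,

$$u_i(x)\ge\widetilde u_i(\pi,b)\quad\text{implies}\quad\pi\cdot x\ge b.\tag{1}$$

Quasi-concavity enters through the next lemma.

**Lemma 2.3** *Let $z_1,\dots,z_k$ be bundles with $u_i(z_a)\ge u_i(y)$, and let $\alpha_a\ge0$ satisfy $\sum_a\alpha_a\ge1-\theta>0$. If $x\ge\sum_a\alpha_az_a$, then $u_i(x/(1-\theta))\ge u_i(y)$.*

**Proof:** The bundle $x/(1-\theta)$ dominates the convex combination $\sum_a\alpha_az_a/\sum_a\alpha_a$. ∎

For each trader define

$$C_i=\Big\{(\pi,x)\in\mathbb R^n_+\times\mathbb R^n_+\ \Big|\ \widetilde u_i(\pi,\theta\lambda_i)\le u_i\Big(\frac{x}{1-\theta}\Big)\text{ for all }\theta\in[0,1)\Big\}.$$

Our program is

$$\sum_ix_i\le w,\qquad(\pi,x_i)\in C_i\ \text{ for all }i,\qquad\pi\in\Pi.\tag{2}$$

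**Theorem 2.4** *Each $C_i$ is convex, so (2) is a convex program. Every equilibrium is a solution. For every solution and every $\theta\in[0,1)$, the prices $\pi$ and bundles $x_i/(1-\theta)$ form a weak $(\theta,1/(1-\theta))$-equilibrium.*

**Proof:** If $u_i(x)\ge\widetilde u_i(\pi,\lambda_i)$, then $(\pi,x)\in C_i$ because $u_i$ is nondecreasing. So every equilibrium is a solution. The last statement follows from the definition of $C_i$.

For convexity, let $(\pi,x)=\sum_a\mu_a(\pi^a,x^a)$ be a convex combination of points of $C_i$. Fix $\theta<1$ and a bundle $y$ with $\pi\cdot y\le\theta\lambda_i$. Put $\theta_a=\pi^a\cdot y/\lambda_i$, so that $\sum_a\mu_a\theta_a\le\theta$. For each $a$ with $\theta_a<1$, let

$$z_a=\frac{x^a}{1-\theta_a},\qquad\alpha_a=\mu_a(1-\theta_a).$$

Then $u_i(z_a)\ge\widetilde u_i(\pi^a,\theta_a\lambda_i)\ge u_i(y)$ and $x\ge\sum\alpha_az_a$. The omitted indices have $1-\theta_a\le0$, so the weights $\alpha_a$ sum to at least $1-\theta$. Lemma 2.3 gives $u_i(x/(1-\theta))\ge u_i(y)$. Taking the supremum over $y$ completes the proof. ∎

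### 2.1 Solving Program (2)

A utility function is *described by a linear program* if

$$u(x)=\max\{g\cdot z\mid z\ge0,\ Az\le x,\ Dz\le d\},\tag{3}$$

where the data are rational, $d\ge0$, and the maximum is finite for all $x\ge0$. This covers the resource allocation utilities of [10]. It also covers nondecreasing piecewise-linear concave utilities, given either separably or as a minimum of affine functions.

**Theorem 2.5** *Let the utilities be described by linear programs. Let $\theta,c>0$ be rationals with $\theta+1/c<1$, and let $P$ be a polytope of nonnegative vectors $(\pi,x_1,\dots,x_m)$, given by rational inequalities. In time polynomial in the bit length of these data, one can either*

1. *find a point of $P$ with $u_i(cx_i)\ge\widetilde u_i(\pi,\theta\lambda_i)$ for all $i$, or*
2. *correctly report that no point of $P$ has $(\pi,x_i)\in C_i$ for all $i$.*

**Proof:** Put $\rho=\theta+1/c<1$. We first describe how to test a rational point $\xi=(\pi,x_1,\dots,x_m)\in P$. For each $i$, solve the linear program that maximizes $\min\{u_i(y),u_i(cx_i)+1\}$ subject to $\pi\cdot y\le\theta\lambda_i$. Either $\xi$ satisfies (1) of the theorem and we stop, or we find $i$ and $y$ with

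$$\pi\cdot y\le\theta\lambda_i,\qquad u_i(y)>u_i(cx_i).$$

In the latter case, the dual of (3) gives a supergradient $q\ge0$ of $u_i$ at $cx_i$. Every bundle $z$ with $u_i(z)\ge u_i(y)$ satisfies $q\cdot z\ge M$, where

$$M=c\,q\cdot x_i+u_i(y)-u_i(cx_i)>c\,q\cdot x_i\ge0.$$

Consider the linear function

$$L(\pi',x'_1,\dots,x'_m)=\frac{\pi'\cdot y}{\lambda_i}+\frac{q\cdot x'_i}{M}.$$

It is nonnegative on $P$, and $L(\xi)<\rho$.

We claim that $L\ge1$ whenever $(\pi',x'_i)\in C_i$. Let $\theta'=\pi'\cdot y/\lambda_i$. The claim is clear if $\theta'\ge1$. Otherwise $u_i(x'_i/(1-\theta'))\ge u_i(y)$, so $q\cdot x'_i\ge(1-\theta')M$, as required.

Now suppose that some $\xi^*\in P$ satisfies all the constraints $C_i$. Every function $L$ found by the test is then at least $\rho$ on

$$P^*=\rho\,\xi^*+(1-\rho)P\subseteq P.$$

So each rejected point is separated from all of $P^*$.

Run the central-cut ellipsoid method [11, Chapter 3] in the affine hull of $P$. Use the test at centers in $P$, and a violated inequality of $P$ at other centers. The relative volume of $P^*$ is at least $(1-\rho)^{\dim P}$ times that of $P$, and hence at least $2^{-\mathrm{poly}}$ in the input length. Therefore some point is accepted within polynomially many steps. If none is accepted, or if some $L$ is constant on $P$, then no $\xi^*$ exists. ∎

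## 3 Limits of Convex Formulations

We now show that the trade-off of Section 2 cannot be improved unless P = NP. We then determine the cost of making a trader's demand monotone.

### 3.1 Selecting an Equilibrium

Fix constants $\theta\in(0,1]$ and $c\ge1$. An instance of $\mathrm{Select}(\theta,c)$ consists of a Fisher economy with utilities described by linear programs, and a rational polytope $\Gamma\subseteq\Pi$. The task is to find a weak $(\theta,c)$-equilibrium with prices in $\Gamma$, or to report correctly that $\Gamma$ contains no equilibrium price.

**Theorem 3.1** *$\mathrm{Select}(\theta,c)$ is solvable in polynomial time if $\theta+1/c<1$, and is NP-hard if $\theta+1/c>1$. The hardness holds for separable piecewise-linear concave utilities and for polytopes $\Gamma=\{\pi\in\Pi\mid\pi\cdot z\le b\}$ with $z\ge0$.*

For the algorithm, apply Theorem 2.5 to $P=\{\pi\in\Gamma,\ x_i\ge0,\ \sum_ix_i\le w\}$ and output $\pi$ with the bundles $cx_i$. Irrational constants are first replaced by nearby rationals $\theta'\ge\theta$ and $c'\le c$.

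For the hardness we use the following result. We allow positive rational vertex weights summing to $1$, and repeated vertices in an edge.

**Theorem 3.2 (Guruswami and Lee [12])** *Fix integers $Q,k\ge2$ and $\gamma>0$. Given a $Qk$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish the following cases.*

- *Yes: there is a $k$-coloring of $V$ in which every edge contains every color at least $Q-1$ times.*
- *No: every vertex set of weight at least $\gamma$ contains an edge.*

**Proof of the hardness in Theorem 3.1.** Choose integers $1\le j<k$ such that $\tau=j/k$ satisfies $1-1/c<\tau<\theta$. Choose a rational $\gamma>0$ with

$$\tau+\gamma\le\theta(1-\gamma),\qquad c(1-\tau+\gamma)<1-\gamma.\tag{4}$$

Fix an integer $Q\ge\max\{2,1/\gamma\}$ and a rational $0<\mu\le\gamma/c$.

Take a hypergraph from Theorem 3.2, with edge size $h=Qk$ and vertex weights $\lambda_v$. Let $\nu_{ve}$ be the number of occurrences of $v$ in $e$. Put

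$$s=h-j(Q-1)+1,\qquad\phi=\frac{\gamma\min_v\lambda_v}{h},\qquad M=\frac{s|E|}{\phi}.$$

Since $j+1\le k$, we have $s=h(1-\tau)+j+1\le h(1-\tau+\gamma)$.

*The economy.* There is one unit of a good $0$, one unit of a good $v$ for each vertex, and $s$ units of a good $e$ for each edge. Each vertex $v$ is also a trader, with income $\lambda_v$ and utility

$$u_v(x)=M\min\{x_v,1\}+\sum_e\min\{x_e,\nu_{ve}\}+\mu x_0.$$

One more trader has income $\phi$ and utility $\sum_ex_e$. Let $z^v$ be the bundle with one unit of good $v$ and $\nu_{ve}$ units of each good $e$. Set

$$\Gamma=\Big\{\pi\in\Pi\ \Big|\ \pi\cdot\sum_vz^v\le\tau+\gamma\Big\}.$$

*Yes case.* Let $T$ be the union of the $j$ lightest color classes. Its weight is at most $\tau$, and $\sum_{v\notin T}\nu_{ve}\le s-1$ for every edge. Thus

$$R=\sum_e\Big(s-\sum_{v\notin T}\nu_{ve}\Big)$$

lies between $|E|$ and $s|E|$. Let $\beta=\phi/R$, and define prices

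$$\pi_v=\begin{cases}\lambda_v&v\in T\\0&v\notin T,\end{cases}\qquad\pi_e=\beta,\qquad\pi_0=\sum_{v\notin T}\Big(\lambda_v-\beta\sum_e\nu_{ve}\Big).$$

The edge goods in all the bundles $z^v$ together cost $\beta h|E|\le\gamma\min_v\lambda_v$. So $\pi\cdot\sum_vz^v\le\tau+\gamma$, and every $v\notin T$ can afford $z^v$. By (4), we also have $\pi_0\ge1-\tau-\gamma\ge\gamma\ge\beta$.

It follows that $M/\lambda_v\ge1/\beta\ge\mu/\pi_0$. Hence it is optimal for trader $v$ to buy her unit of good $v$ first, then her edge goods, and then good $0$. A trader in $T$ spends everything on her own good. A trader outside $T$ buys $z^v$ and spends the rest on good $0$. The last trader buys the remaining $R$ units of edge goods for $\phi$. All incomes are spent and all goods are sold exactly. So $\pi$ is an equilibrium price in $\Gamma$.

*No case.* Suppose that there is a weak $(\theta,c)$-equilibrium with $\pi\in\Gamma$, and write $x^v$ for the bundle of trader $v$. The vertices with $\pi\cdot z^v>\theta\lambda_v$ have total weight at most $(\tau+\gamma)/\theta\le1-\gamma$. The other vertices therefore contain an edge $e$.

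Each $v\in e$ has $u_v(x^v)\ge u_v(z^v)$. The bundle $z^v$ maximizes every capped term of $u_v$, and good $0$ contributes at most $\mu c\le\gamma$ to $u_v(x^v)$. Hence $x^v_e\ge\nu_{ve}-\gamma\ge(1-\gamma)\nu_{ve}$. By (4), the total allocation of good $e$ is at least

$$(1-\gamma)h>ch(1-\tau+\gamma)\ge cs,$$

a contradiction.

An algorithm for $\mathrm{Select}(\theta,c)$ must therefore return a weak equilibrium in the Yes case, and cannot do so in the No case. ∎

### 3.2 Monotone Replacements

A map $F:\mathbb R^n_{++}\to\mathbb R^n_+$ is *monotone* if $(\pi-\pi')\cdot(F(\pi)-F(\pi'))\le0$ for all $\pi,\pi'$. Consider a trader with utility $u$ and income $1$. Call $F$ a *replacement of cost $c$* if

$$u(F(\pi))\ge\widetilde u(\pi,1)\quad\text{and}\quad\pi\cdot F(\pi)\le c\qquad\text{for all }\pi.$$

Prices in $\Pi$ at which all the traders' replacements fit within the supply $cw$ give a weak $(1,c)$-equilibrium. Since monotone markets are tractable [2], it is natural to look for cheap monotone replacements.

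Cost $2$ suffices under Assumption 2.2. Let $d(\pi,b)$ be a measurable choice of demand, and put $F(\pi)=\int_0^2d(\pi,b)\,db$. The part of the integral over $[1,2]$ is an average of bundles of utility at least $\widetilde u(\pi,1)$. So $F$ is a replacement of cost $2$.

That $F$ is monotone is Hildenbrand's theorem [13] for uniform incomes, and we include a short proof. By (1), every $(b,b')\in[0,2]^2$ satisfies $b'\le\pi'\cdot d(\pi,b)$ or $b\le\pi\cdot d(\pi',b')$. Comparing areas gives

$$\pi'\cdot F(\pi)+\pi\cdot F(\pi')\ge4=\pi\cdot F(\pi)+\pi'\cdot F(\pi').$$

The next theorem shows that no other monotone replacement gives a better constant.

**Theorem 3.3** *For every $n\ge4$ there is a separable concave utility function on $n$ goods, satisfying Assumption 2.2, for which every monotone replacement has cost at least $2-6/\sqrt n$.*

**Proof:** Let $M=n+1$ and

$$u(x)=\sum_{j=1}^{n-1}M^{-j}\min\{x_j,1\}+M^{-n}\frac{x_n}{1+x_n}.$$

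Put $r=1-1/\sqrt n$. For each integer $a$, define prices

$$\pi^a_j=(1-r)r^{|j-a|}\quad(1\le j<n),\qquad\pi^a_n=(1-r)\sum_{j\in\mathbb Z\setminus[1,n-1]}r^{|j-a|}.$$

All these vectors have coordinate sum $1+r$, so the proof uses monotonicity only on one price simplex. They satisfy $\pi^{a\pm1}\ge r\pi^a$. For $1\le a<n$, a check of each coordinate gives

$$2\pi^a-\pi^{a-1}-\pi^{a+1}=\frac{(1-r)^2}{r}\big((1+r)e_a-\pi^a\big),\tag{5}$$

where $e_a$ is the $a$th unit vector.

Let $F$ be a monotone replacement of cost $c$, and put $y^a=F(\pi^a)$ for $1\le a<n$. One unit of each of the goods $1,\dots,a$ costs $1-r^a<1$ at $\pi^a$. Hence $u(y^a)\ge\sum_{j\le a}M^{-j}$. The goods after $a$ contribute at most $M^{-a}/n$ to $u$, so

$$y^a_a\ge1-1/n.\tag{6}$$

Monotonicity gives $\sum_{a=1}^{n-2}(\pi^{a+1}-\pi^a)\cdot(y^{a+1}-y^a)\le0$. Summing by parts,

$$\sum_{a=1}^{n-1}(2\pi^a-\pi^{a-1}-\pi^{a+1})\cdot y^a\le(\pi^1-\pi^0)\cdot y^1+(\pi^{n-1}-\pi^n)\cdot y^{n-1}\le2(1-r)c.$$

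By (5) and (6), each term on the left is at least $\frac{(1-r)^2}{r}\big((1+r)(1-1/n)-c\big)$. Substituting the value of $r$, we get

$$\Big(2-\frac1{\sqrt n}\Big)\Big(1-\frac1n\Big)\le c\Big(1+\frac2{\sqrt n+1}\Big).$$

Thus $c\ge(2-1/\sqrt n)(1-1/n)(1-2/\sqrt n)\ge2-6/\sqrt n$. ∎

## 4 A Tâtonnement Algorithm

Program (2) alone gives a weak $(1,4)$-equilibrium: solve it with supply $2w$, and double the prices and bundles. To save a factor of two, we use the fact that a trader can satisfy her constraint $C_i$ while spending only about half of her income.

As in [10], traders are accessed through demand oracles, and we count oracle calls and iterations.

**Theorem 4.1** *Let $0<\epsilon\le1$. In every Fisher economy with continuous, nondecreasing, quasi-concave utilities, a tâtonnement algorithm computes a weak $(1,2+\epsilon)$-equilibrium in $O(\epsilon^{-2}n\log n)$ iterations. Each trader makes $O(1/\epsilon)$ calls to her demand oracle per iteration.*

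### 4.1 The Algorithm

Choose units so that $w=\mathbf 1$ and $B=1$. The algorithm, shown in Figure 1, has a parameter $0<\delta\le1/3$. Let $K=\lceil1/\delta\rceil$. The price update follows [10]. The essential changes are in Steps 2(a) and 2(b).

> 1. Set $p_j=1$ for each good $j$, and set $S=0$.
> 2. While $S<\delta^{-2}\ln n$:
>    - (a) Announce the prices $\pi=p/(2\sum_jp_j)$.
>    - (b) Each trader $i$ finds a demand $y_{ik}$ at $(\pi,k\lambda_i/K)$ for $k=1,\dots,K$, and reports $x_i=\frac1K\sum_ky_{ik}$.
>    - (c) Let $X=\sum_ix_i$ and $\sigma=1/\max\{1,X_1,\dots,X_n\}$.
>    - (d) Set $p_j\leftarrow p_j(1+\delta\sigma X_j)$ for each $j$, and $S\leftarrow S+\sigma$.
> 3. Let $\overline\pi$ and $\overline x_i$ be the averages of $\pi$ and $x_i$, giving iteration $t$ the weight $\sigma(t)/S$.
> 4. Output the prices $2\overline\pi$ and the bundles $2\overline x_i$.
>
> **Figure 1:** Tâtonnement with demand averaged over incomes

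**Lemma 4.2** *We have $(\overline\pi,\overline x_i)\in C_i$ for each $i$. Under Assumption 2.2, also $\overline\pi\cdot\overline x_i\ge\lambda_i/2$.*

**Proof:** Choose an iteration $t$ with probability $\sigma(t)/S$. Independently choose $k$ uniformly from $\{1,\dots,K\}$. The random bundle $Y=y_{ik}(t)$ has mean $\overline x_i$.

Fix any bundle $y$. Given $t$, the income $k\lambda_i/K$ suffices to buy $y$ with probability at least $1-\pi(t)\cdot y/\lambda_i$. In that event $u_i(Y)\ge u_i(y)$. Averaging over $t$,

$$\Pr[u_i(Y)\ge u_i(y)]\ge1-\frac{\overline\pi\cdot y}{\lambda_i}.\tag{7}$$

If $\overline\pi\cdot y\le\theta\lambda_i$ with $\theta<1$, apply Lemma 2.3 to the outcomes counted in (7), weighted by their probabilities. It gives $u_i(\overline x_i/(1-\theta))\ge u_i(y)$, which proves the first claim.

For the second, let $y$ be a demand at $(\overline\pi,b)$. By (1) and (7), $\Pr[\overline\pi\cdot Y\ge b]\ge1-b/\lambda_i$. Integrate over $b\in[0,\lambda_i]$. ∎

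The next lemma is the usual analysis of multiplicative updates [9, 10].

**Lemma 4.3** *The algorithm stops after $O(\delta^{-2}n\log n)$ iterations, and $\sum_i\overline x_i\le(1+3\delta)w$.*

Theorem 4.1 follows by taking $\delta=\epsilon/6$. Indeed $2\overline\pi\in\Pi$ and $\sum_i2\overline x_i\le(2+\epsilon)w$. Lemma 4.2 with $\theta=1/2$ gives

$$u_i(2\overline x_i)\ge\widetilde u_i(\overline\pi,\lambda_i/2)=\widetilde u_i(2\overline\pi,\lambda_i).$$

**Proof of Lemma 4.3.** Let $\Phi=\sum_jp_j$. In each iteration,

$$\pi\cdot X\le\frac{K+1}{2K}\le\frac{1+\delta}2.$$

So $p\cdot X\le(1+\delta)\Phi$, and the update multiplies $\Phi$ by at most $1+\delta(1+\delta)\sigma$. At every time, therefore,

$$\Phi\le n\exp(\delta(1+\delta)S).$$

Let $A_j=\sum_t\sigma(t)X_j(t)$, summed over the iterations so far. Since $1+\delta a\ge(1+\delta)^a$ for $a\in[0,1]$, we have $p_j\ge(1+\delta)^{A_j}$. Hence

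$$A_j\ln(1+\delta)\le\ln n+\delta(1+\delta)S.\tag{8}$$

Throughout, $S\le\delta^{-2}\ln n+1$, so (8) gives $A_j=O(\delta^{-2}\log n)$. Each iteration increases $S$ or some $A_j$ by $1$. This bounds the number of iterations.

At termination $\ln n\le\delta^2S$. Using $\ln(1+\delta)\ge\delta(1-\delta/2)$ in (8),

$$\sum_i\overline x_{ij}=\frac{A_j}S\le\frac{1+2\delta}{1-\delta/2}\le1+3\delta.\qquad∎$$

### 4.2 Two Consequences

The loss can be moved from the supply to the incomes, so that no budget or supply constraint is violated.

**Corollary 4.4** *Suppose that Assumption 2.2 holds. Let $0<\epsilon\le1$ and $\delta=\epsilon\min_i\lambda_i/(6B)$. With $O(\delta^{-3}n\log n)$ demand queries per trader, one can compute $\pi\in\Pi$ and bundles $x_i$ such that*

$$\sum_ix_i=w,\qquad\pi\cdot x_i=\lambda_i,\qquad u_i(x_i)\ge\widetilde u_i\Big(\pi,\frac{\lambda_i}{2+\epsilon}\Big)\quad\text{for all }i.$$

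**Proof:** Take $B=1$, and run the algorithm with supply $w/(2+\epsilon)$. By Lemma 4.3, the bundles $\overline x_i$ together cost at most $(1+3\delta)/2$ at $\overline\pi$. By Lemma 4.2, each costs at least $\lambda_i/2$. Hence

$$\overline\pi\cdot\overline x_i\le\frac{\lambda_i+3\delta}2\le\frac{(2+\epsilon)\lambda_i}4.$$

Let $\pi=2\overline\pi/(2+\epsilon)$ and $x_i=2\overline x_i$. Then $\pi\cdot w=1$, $\pi\cdot x_i\le\lambda_i$ and $\sum_ix_i\le w$. Moreover,

$$u_i(x_i)\ge\widetilde u_i(\overline\pi,\lambda_i/2)=\widetilde u_i(\pi,\lambda_i/(2+\epsilon)).$$

All prices are positive, and the value of the unsold goods equals the total unspent income. Divide the unsold goods, if any, in proportion to unspent income. ∎

For explicitly given utilities, the dependence on $\epsilon$ in Theorem 4.1 can be made polylogarithmic.

**Corollary 4.5** *For utilities described by linear programs and $0<\epsilon\le1$, a weak $(1,2+\epsilon)$-equilibrium can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

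**Proof:** We may assume that $\epsilon$ is a power of $1/2$. Let $P$ consist of the nonnegative vectors with $\pi\cdot w=B/2$ and $\sum_ix_i\le(1+\epsilon/6)w$. By Lemmas 4.2 and 4.3 with $\delta=\epsilon/18$, some point of $P$ satisfies all the constraints $C_i$. Apply Theorem 2.5 with $\theta=1/2$ and $c=2+\epsilon/2$, and output $2\pi$ with the bundles $cx_i$. They use at most $c(1+\epsilon/6)\le2+\epsilon$ times the supply. ∎

## 5 Conclusions and Future Work

In Fisher economies with continuous, nondecreasing, quasi-concave utilities, both the convex program and the tâtonnement algorithm of [10] survive with a constant loss. For selecting an equilibrium under linear constraints, the boundary between polynomial time and NP-hardness is $\theta+1/c=1$. We have not classified the boundary itself.

The main open question is whether a weak $(1,c)$-equilibrium with unconstrained prices can be found in polynomial time for some constant $c<2$. Theorem 3.1 does not apply to this problem. Theorem 3.3 excludes monotone replacements that are valid at all prices, but an algorithm could use replacements that are valid only near the prices it eventually outputs.

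It would also be interesting to determine the selection threshold under a bound $-x\cdot\partial^2u(x)x/(\partial u(x)\,x)\le R$. The program of [10] loses nothing when $R=2$, and Theorem 3.1 treats the case with no bound.
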